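\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rnp}{\mathbb{R}^{n\times p}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Landing flows that do not settle on the Stiefel manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The landing flow minimizes a function over the Stiefel manifold along a path that need only be feasible in the limit. From a full-rank initial point, it approaches the critical set for every value of its parameter $\lambda>0$. We show that it need not inherit pointwise convergence or Lyapunov stability from the Riemannian gradient flow. Let $0<\lambda<L/2$. On every Stiefel manifold of dimension at least three, we construct a $C^\infty$ objective with $L$-Lipschitz Riemannian gradient such that every Riemannian gradient trajectory converges, while the landing trajectories from an open set have no limit. There is no such example if $\lambda>L/2$, if the objective is analytic, or if the dimension is at most two. On spheres of dimension at least two, again for $\lambda<L/2$, we construct an objective with locally Lipschitz gradient and a global minimizer that is stable for the Riemannian gradient flow and unstable for the landing flow. This cannot happen if $\lambda>L/2$ or if the objective is $C^2$.
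\end{abstract}

\section{Introduction}
Let $p\le n$, and let $f:\Rnp\to\R$ have a locally Lipschitz gradient. We are interested in the problem
\begin{equation}\label{eq:problem}
\min_{X\in\mathrm{St}(p,n)} f(X),\qquad \mathrm{St}(p,n):=\{X\in\Rnp: X^\top X=I_p\},
\end{equation}
whose feasible set is the \emph{Stiefel manifold}. Eigenvalue and Procrustes problems are standard instances \citep{EAS98}. Extending the square case of \citet{AP22}, \citet{GVAA22} proposed to solve~\eqref{eq:problem} with the \emph{landing system}
\begin{equation}\label{eq:landing}
\dot X=-\psi(X)X-\lambda X(X^\top X-I_p),\qquad \psi(X):=\nabla f(X)X^\top-X\nabla f(X)^\top .
\end{equation}
On the manifold, \eqref{eq:landing} is the Riemannian gradient flow for the canonical metric. Gao et al.\ showed that every trajectory with a full-rank initial point approaches the critical set, and that a local minimizer is asymptotically stable if it is an isolated critical point. Both results hold for all $\lambda>0$, whereas the analysis of the related method of \citet{GLY19} needs a large penalty. Later work provides complexity bounds for discretizations \citep{STMM23,AVGA24}, linear convergence under a local Polyak--\L ojasiewicz condition \citep{SCGS24}, and a globally convergent line search \citep{GF26}. For a related flow, \citet{AC24} treat nonisolated minimizers by means of the Kurdyka--\L ojasiewicz inequality.

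One would like to replace convergence to a set by convergence to a point, and to obtain stability without isolation. Some hypothesis is needed, because a smooth gradient flow may itself have nonconvergent trajectories \citep{PdM82,AMA05} and unstable minimizers \citep{AK06}. The weakest possible hypothesis is that the desired property holds on the manifold. It is plausible that this suffices, since the infeasibility decays exponentially. Indeed, exponentially decaying forcing preserves convergence under a \L ojasiewicz inequality \citep{HT01} or a normal hyperbolicity condition on the equilibria \citep{FP11}. The closest negative result that we know is due to \citet{Thi92}. There, a decaying forcing outlasts a contraction and drives solutions around a cycle of connecting orbits. A gradient field has no such cycle.

In this paper, we show that the weakest hypothesis does not suffice. Let $L$ be a Lipschitz constant of the Riemannian gradient.
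\begin{itemize}
\item For $\lambda<L/2$ and $\dim\mathrm{St}(p,n)\ge3$, there is a $C^\infty$ objective for which all feasible trajectories converge and an open set of infeasible ones do not (Theorem~\ref{thm:main}). For a given initial distribution with a density, the objective can be chosen so that the failure has probability arbitrarily close to one.
\item For $\lambda<L/2$, $p=1$ and $n\ge3$, there is an objective with locally Lipschitz gradient and a global minimizer that is stable on the manifold but unstable for~\eqref{eq:landing} (Theorem~\ref{thm:unstable}).
\end{itemize}
Propositions~\ref{prop:sharp} and~\ref{prop:stable} show that the constant $1/2$ cannot be increased, that the first example can be neither analytic nor of lower dimension, and that the second cannot be $C^2$. These two propositions adapt classical arguments. Our contribution is the examples, and we know of no earlier ones even for general gradient systems with exponentially decaying forcing.

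We fix notation in \S\ref{sec:notation} and rewrite the landing system in \S\ref{sec:polar}. The main example is constructed in \S\ref{sec:construction} and analyzed in \S\ref{sec:convergence}. Stability is the subject of \S\ref{sec:stability}, and \S\ref{sec:conclusion} concludes.

\section{Notation}\label{sec:notation}
We write $\M:=\mathrm{St}(p,n)$, and $\Rnp_*$ for the set of matrices of rank $p$. We have $\dim\M\ge3$ exactly when $n\ge4$, or $n=3$ and $p\ge2$. On $\M$, the symbols $\grad$, $\Hess$, $\dist$ and $|\cdot|$ refer to the canonical metric $\tr(\xi^\top(I_n-\frac12QQ^\top)\xi')$ at $Q\in\M$. The restriction $F_0:=f|_\M$ satisfies $\grad F_0(Q)=\psi(Q)Q$, and we call $\dot Q=-\grad F_0(Q)$ the \emph{Riemannian flow}. We say that $F_0$ is \emph{$L$-smooth} if $\grad F_0$ is $L$-Lipschitz with respect to parallel transport along geodesics. For $F_0\in C^2$ this means $\|\Hess F_0\|\le L$. Stability is understood in the sense of Lyapunov. Throughout, $\nabla f$ is locally Lipschitz and initial points lie in $\Rnp_*$.

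Let $\sigma(t):=0$ for $t\le0$, $\sigma(t):=1$ for $t\ge1$, and
\[
\sigma(t):=\frac{e^{-1/t}}{e^{-1/t}+e^{-1/(1-t)}}\quad(0<t<1),\qquad \chi(t):=1-\sigma(|t|-1)\quad(t\in\R).
\]
Both functions are smooth, and $\sigma'>0$ on $(0,1)$. We have $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$.

\emph{Definable} means definable in the o-minimal structure $\R_{\mathrm{an},\exp}$ \citep{vdDM94}. Semialgebraic maps, $\arcsin$, $\log$, $\sigma$ and $\chi$ are definable, as are finite sums, products and compositions of definable maps. We use the inequality of \citet[Theorem~1]{Kur98}: if $g$ is positive, $C^1$ and definable on a bounded open set, then there are $c,\rho>0$ and a positive increasing $C^1$ function $\Psi$ such that $\|\nabla(\Psi\circ g)\|\ge c$ wherever $g<\rho$. It has the following standard consequence.
\begin{quote}
(K) If $F_0$ is smooth and definable, then every trajectory of the Riemannian flow has finite length.
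\end{quote}
To see this, let $F_\infty$ be the limit of $F_0$ along a nonconstant trajectory. Apply the inequality to $X\mapsto F_0(X(X^\top X)^{-1/2})-F_\infty$ on the part of a neighborhood of $\M$ where this function is positive. This gives $-\frac{\mathrm d}{\mathrm dt}\Psi(F_0(Q)-F_\infty)\ge c'|\dot Q|$ for large $t$.

\section{Landing flow in polar coordinates}\label{sec:polar}
For $X\in\Rnp_*$, define
\[
Q:=X(X^\top X)^{-1/2},\qquad S:=(X^\top X)^{-1}-I_p,\qquad F(Q,S):=f(X).
\]
The map $X\mapsto(Q,S)$ is a diffeomorphism onto $\M\times\{S=S^\top\succ-I_p\}$, and $F(\cdot,0)=F_0$. Solutions of~\eqref{eq:landing} exist and keep full rank for all $t\ge0$ \citep[\S5]{GVAA22}. The next statement expresses the geometric interpretation given in that paper in the variables $(Q,S)$.

\begin{prop}\label{prop:polar}
On $\Rnp_*$, the landing system is equivalent to
\[
\dot Q=-\grad_QF(Q,S),\qquad \dot S=-2\lambda S.
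\]
\end{prop}
\begin{proof}
Let $M:=X^\top X$. Since $\psi(X)$ is skew-symmetric, $\dot M=-2\lambda M(M-I_p)$, and hence $\dot S=-M^{-1}\dot MM^{-1}=-2\lambda S$. The matrices $M(t)$ therefore commute, and $\frac{\mathrm d}{\mathrm dt}M^{-1/2}=\lambda(M-I_p)M^{-1/2}$. It follows that $\dot Q=-\psi(X)Q$. The function $f_M(Q):=f(QM^{1/2})$ satisfies $\nabla f_M(Q)Q^\top=\nabla f(X)X^\top$, so its Riemannian gradient is $\psi(X)Q$.
\end{proof}

In particular, the polar factor solves a forced gradient system:
\begin{equation}\label{eq:forced}
\dot Q=-\grad F_0(Q)+e(t),\qquad |e(t)|\le\varrho(t):=C\|S(0)\|_{\mathrm F}\,e^{-2\lambda t}.
\end{equation}
The constant $C$ is uniform for $S(0)$ in a compact subset of $\{S\succ-I_p\}$.

Conversely, given a function $G$ on $\M\times\R$ and a number $R\ge1$, set
\begin{equation}\label{eq:lift}
f(X):=\chi(\|S\|_{\mathrm F}^2/R^2)\,G(Q,\tr S)
\end{equation}
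on $\Rnp_*$, and $f:=0$ elsewhere. This function vanishes near every rank-deficient matrix, so it is as regular as $G$. On the forward invariant set $\{\|S\|_{\mathrm F}\le R\}$, the pair $(Q,s)$ with $s:=\tr S$ obeys
\begin{equation}\label{eq:G}
\dot Q=-\grad_QG(Q,s),\qquad\dot s=-2\lambda s.
\end{equation}
It thus suffices to construct examples for~\eqref{eq:G}. The values of $f$ away from $\M$ can then be used to steer most initial points into a prescribed open set.

\begin{lem}\label{lem:funnel}
Let $\lambda,\epsilon>0$, and let $\mathbb P$ be a probability measure on $\Rnp$ with a density. The following holds for all sufficiently small $s_1>0$. Let $G$ be smooth or have a locally Lipschitz gradient, and let $U_+,U_-\subset\M$ be open sets, each meeting every component of $\M$. Then there is $f$ of the same regularity, equal to $G(Q,\tr S)$ near $\M$, with this property: for all initial points in a set of probability at least $1-\epsilon$, the pair $(Q,s)$ reaches $U_+\times\{s_1\}$ or $U_-\times\{-s_1\}$ and solves~\eqref{eq:G} afterwards.
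\end{lem}
\begin{proof}
For large $R$ and small $s_1$, the set $\{\|S\|_{\mathrm F}\le R,\ |s|\ge3s_1\}$ has probability at least $1-\epsilon/2$. We consider only initial points in this set.

Every closed connected manifold has a Morse function with exactly one local minimizer \citep{Mor60}, and a diffeomorphism moves that minimizer to any prescribed point. Hence there are Morse functions $V_\pm$ on $\M$ and $r>0$ such that the $2r$-balls around the local minimizers of $V_\pm$ lie in $U_\pm$. The gradient flow of $V_\pm$ converges to a local minimizer from almost every point. For $K>0$ and $0<b\le s_1$, replace $G$ in~\eqref{eq:lift} by
\[
(1-\omega(s))\,G(Q,s)+\omega(s)KV_\pm(Q)\quad\text{for }\pm s\ge0,\qquad \omega(s):=\sigma\bigl((|s|-s_1)/b\bigr).
\]
Until $|s|=s_1+b$, which takes time at least $\log(3/2)/(2\lambda)$, the factor $Q$ follows the gradient flow of $KV_\pm$. For large $K$, independent of $b$, it is then within distance $r$ of a local minimizer, except on a set of probability at most $\epsilon/2$. The remaining time until $|s|=s_1$ tends to zero with $b$, and the speed of $Q$ is bounded independently of $b$. For small $b$, the factor $Q$ moves by less than $r$ during this time.
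\end{proof}

Our main example depends on $Q$ through three angles.

\begin{lem}\label{lem:angles}
Let $\dim\M\ge3$. If $n=3$, multiply the metric by $1/4$. There are an open set $U\subset\M$ and a proper, smooth, definable map $(w,y,x):U\to(-\pi/2,\pi/2)^3$ that is surjective on the part of $U$ in each component of $\M$. The gradients of $w,y,x$ are mutually orthogonal, and
\[
|\grad w|^2=1,\qquad|\grad y|^2=\beta:=\cos^{-2}w,\qquad|\grad x|^2=\alpha:=\cos^{-2}w\,\cos^{-2}y.
\]
\end{lem}
\begin{proof}
For $n\ge4$, let $q$ be the first column of $Q$. If $\phi$ depends only on $q$, the first column of $\grad\phi$ is $(I_n-qq^\top)\nabla\phi(q)$. So gradients of functions of $q$ have the same inner products on $\M$ as on the unit sphere. For $n=3$, each component of $\M$ with the rescaled metric is isometric to the unit quaternions modulo sign, and we let $q\in\R^4$ be a representative with $q_4\ge0$. In both cases, put $U:=\{q_1^2+q_2^2+q_3^2<1\}$ and
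\[
q_1=\sin w,\qquad q_2=\cos w\sin y,\qquad q_3=\cos w\cos y\sin x.
\]
The assertions are the usual formulas for spherical coordinates.
\end{proof}

The rescaling for $n=3$ is harmless. Multiplying both the metric and $G$ by $4$ changes neither the gradient field nor the Hessian operator.

\section{Construction of the objective function}\label{sec:construction}
Let $\dim\M\ge3$ and $0<\lambda_0<L/2$. Multiplying $f$ and $\lambda$ by the same positive constant only rescales time, so we may assume that
\[
2\lambda_0<1<L.
\]
The angle $w$ will serve as a clock that decreases through levels $w_1>w_2>\cdots$. At an odd level, $x$ moves to a region where $y$ is damped at a rate close to $1$, and the clock waits there for a long time $T$. At the next level, $x$ moves back, and the clock can continue only if $|y|$ exceeds a threshold. A feasible trajectory arrives with $|y|$ at most about $e^{-T}$, while infeasibility keeps $|y|$ above roughly $e^{-2\lambda T}$. We place the threshold between these two values.

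\subsection{Form of the function}
Fix $\theta\in(0,1/8]$ with $\cos^{-2}(2\theta)<L$. For $0<\eta<1/4$, let
\begin{equation}\label{eq:h}
h(y):=\frac{y^2}{2}\,\sigma\Bigl(\frac{2\log|y|}{\log\eta}-1\Bigr),\qquad h(0):=0.
\end{equation}
Then $h(y)=y^2/2$ for $|y|\le\eta$, and $h(y)=0$ for $|y|\ge\sqrt\eta$. As $\eta\to0$, we have, uniformly in $y$,
\begin{equation}\label{eq:hbounds}
|h|+|h'|=O(\sqrt\eta),\qquad|h''|\le1+O(1/|\log\eta|).
\end{equation}
Put $\zeta:=\chi(w/\theta)\chi(2x)\chi(2y)$ and $a(x):=\sigma(4x+\frac12)$. The function $a$ is nondecreasing, vanishes for $x\le-1/8$, and equals $1$ for $x\ge1/8$. Since $\zeta$ has compact support in $U$, its multiples extend by zero to $\M$. By~\eqref{eq:hbounds},
\[
\Hess(\zeta ah)=\zeta ah''\,\mathrm dy\otimes\mathrm dy+O(\sqrt\eta).
\]
As $\beta\le\cos^{-2}(2\theta)$ on the support of $\zeta$, we can fix $\eta$ such that $\max\|\Hess(\zeta ah)\|<L$.

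Let $w_j:=\theta/(j+1)$ for $j\ge0$ and, for a small $c>0$,
\[
W(w):=c\sum_{j\ge0}2^{-j}\sigma\Bigl(\frac{w-w_{j+1}}{w_j-w_{j+1}}\Bigr).
\]
The series converges in every $C^k$ norm. We have $W=0$ for $w\le0$, and $W'>0$ on $(0,\theta)$ except at the points $w_j$, where $W'=0$. For $j\ge1$, put
\[
r_j:=\frac{w_j-w_{j+1}}8,\qquad I_j:=[w_j-r_j,w_j+r_j],\qquad J_j:=[w_j-2r_j,w_j+2r_j].
\]
The intervals $J_j\subset(0,\theta)$ are disjoint. The function $\phi_j(w):=\chi((w-w_j)/r_j)$ equals $1$ on $I_j$ and is supported in $J_j$. With positive parameters $u_j,v_j,\delta_j$ to be chosen, let
\[
P_j:=\phi_j(w)\Bigl[\frac{u_j}2(x-x_j)^2+v_j\,w\,\Gamma_j(x,y)\Bigr],
\]
where
\[
\begin{aligned}
&x_j:=\tfrac14, &&\Gamma_j:=1 &&\text{for odd }j,\\
&x_j:=-\tfrac14, &&\Gamma_j:=\chi(4x)\,\chi(2y/\eta)\,\bigl(1-\chi(y/\delta_j)\bigr) &&\text{for even }j.
\end{aligned}
\]
Our example is
\begin{equation}\label{eq:example}
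F_0:=\zeta\Bigl[a(x)h(y)+W(w)+\sum_{j\ge1}P_j\Bigr],\qquad G:=F_0-s\,\zeta y.
\end{equation}

We now fix $c$ and the $u_j$. Choose $u_j$ so small that, whenever $\Gamma_j$ is replaced by a smooth function $\Gamma$ with $v_j\|\Gamma\|_{C^{j+2}}\le u_j$,
\begin{equation}\label{eq:small}
\|P_j\|_{C^{j+2}}\le c\,2^{-j},\qquad|\partial_wP_j|\le W'(w)/2\quad\text{for }w\in J_j\setminus I_j.
\end{equation}
The norms are taken over $(-\pi/2,\pi/2)^3$. This choice is possible because $W'$ has a positive lower bound on $J_j\setminus I_j$. We shall impose
\begin{equation}\label{eq:admissible}
v_j\bigl(1+\|\Gamma_j\|_{C^{j+2}}\bigr)\le u_j,
\end{equation}
so that~\eqref{eq:small} holds both for $\Gamma_j$ and for the constant $1$. Then $F_0$ is nonnegative and $C^\infty$. We take $c$ small enough that $F_0$ is $L$-smooth for every choice of parameters satisfying~\eqref{eq:admissible}.

\subsection{Equations of motion}
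Let $B:=\{(x,y):|x|\le1/2,\ |y|\le\eta\}$. For $0<w<\theta$ and $(x,y)\in B$, we have $1\le\alpha,\beta\le2$, and~\eqref{eq:G} gives
\begin{equation}\label{eq:system}
\begin{aligned}
\dot w&=-W'(w)-\textstyle\sum_j\partial_wP_j,\\
\dot y&=-\beta\bigl(a(x)y-s+\textstyle\sum_j\partial_yP_j\bigr),\\
\dot x&=-\alpha\bigl(a'(x)y^2/2+\textstyle\sum_j\partial_xP_j\bigr),\qquad \dot s=-2\lambda s.
\end{aligned}
\end{equation}
By~\eqref{eq:small},
\begin{equation}\label{eq:clock}
-\dot w=W'(w)+v_j\Gamma_j\ \text{ on }I_j,\qquad-\dot w\ge W'(w)/2\ \text{ outside }\textstyle\bigcup_jI_j.
\end{equation}
For $0<w<\theta$ and $(x,y)\notin B$, the right-hand side of the equation for $w$ is multiplied by $\chi(2x)\chi(2y)$, so $\dot w\le0$ there too. If $\Gamma_j=1$, a solution of~\eqref{eq:system} crosses $I_j$ in time
\[
T_j:=\int_{I_j}\frac{\mathrm dw}{W'(w)+v_j}.
\]
Since $W'$ is Lipschitz and vanishes at $w_j$, we have $T_j\to\infty$ as $v_j\to0$. The time needed to move $x$, on the other hand, is bounded independently of $v_j$.

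\begin{lem}\label{lem:transport}
There is $\tau_j>0$, depending only on $u_j$, with the following property. Suppose that a solution of~\eqref{eq:system}, with $1$ in place of $\Gamma_j$, has $w\in I_j$ and $(x,y)\in B$ on $[t_0,t_1]$, and that $\int_{t_0}^{t_1}|s|\,\mathrm dt\le1$. Then, on $[t_0+\tau_j,t_1]$, we have $x\ge1/8$ if $j$ is odd and $x\le-1/8$ if $j$ is even.
\end{lem}
\begin{proof}
For even $j$, we have $\dot x\le-u_j/8$ whenever $x\ge-1/8$, so $\tau_j=5/u_j$ suffices.

Let $j$ be odd. From $\frac{\mathrm d}{\mathrm dt}(y^2/2)\le-ay^2+2\eta|s|$ we get $\int_{t_0}^{t_1}ay^2\,\mathrm dt\le1$. Since $a\ge0$ has a bounded second derivative, $a'\le C\sqrt a$ for an absolute constant $C$. Thus $\dot x\ge u_j/8-C\sqrt{ay^2}$ while $x\le1/8$. If $x\le1/8$ on $[t_0,t_0+\tau]$, the Cauchy--Schwarz inequality yields
\[
1\ge x(t_0+\tau)-x(t_0)\ge u_j\tau/8-C\sqrt\tau .
\]
This bounds $\tau$ in terms of $u_j$. Finally, $\dot x>0$ at $x=1/8$, so $x$ does not fall below $1/8$ again.
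\end{proof}

\subsection{Choice of the remaining parameters}
We proceed by induction over odd $j$. Suppose that $v_1,\dots,v_{j-1}$ have been chosen, and define the finite number
\[
D_j:=\sum_{i<j}T_i+\tau_{j+1}+\int_{[w_{j+1},w_1]\setminus\bigcup_iI_i}\frac{2\,\mathrm dw}{W'(w)}.
\]
Choose $v_j$ satisfying~\eqref{eq:admissible} and so small that
\[
(1-2\lambda_0)T_j\ge2\lambda_0D_j+\tau_j+\log(2j).
\]
Then $T_j>\tau_j$, and
\begin{equation}\label{eq:threshold}
\delta_{j+1}:=e^{\tau_j-T_j}\qquad\text{satisfies}\qquad2\delta_{j+1}\le j^{-1}e^{-2\lambda_0(D_j+T_j)}.
\end{equation}
This determines $\Gamma_{j+1}$. Last, choose $v_{j+1}$ satisfying~\eqref{eq:admissible} and so small that $T_{j+1}>\tau_{j+1}$. The function~\eqref{eq:example} is now fully defined.

\section{Convergence of the landing flow}\label{sec:convergence}
We first treat the feasible trajectories of the example and then the infeasible ones. After that, we show that the restrictions on $\lambda$, the regularity and the dimension are needed.

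\subsection{Feasible trajectories}
\begin{prop}\label{prop:feasible}
For $F_0$ in~\eqref{eq:example}, every trajectory of the Riemannian flow has finite length.
\end{prop}
\begin{proof}
A nonconstant trajectory stays in the support of $\zeta$, where the angles are defined. If it visits $\{0<w<\theta\}$, it remains there, because $w$ is nonincreasing in this region and $\{w=0\}$ is invariant. We claim that in this case $w$ has a positive limit.

Suppose that $w\to0$. Then $w$ crosses $w_{j-1}$ for some odd $j\ge3$. At the last time when $w=w_{j-1}$, we have $(x,y)\in B$. Otherwise $\Gamma_{j-1}$ would vanish nearby, so $|\dot w|\le W'(w)\le C|w-w_{j-1}|$, and $w$ would stay at $w_{j-1}$ a little longer.

From then on, $(x,y)$ remains in $B$. Indeed, the gradients of all the $\Gamma_i$ vanish on the boundary of $B$, and $a'(\pm1/2)=0$. So the field~\eqref{eq:system} with $s=0$ points nowhere outward.

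The trajectory then crosses $I_j$ in time $T_j$. By Lemma~\ref{lem:transport}, $\dot y=-\beta y$ during the last $T_j-\tau_j$ units of this time. Hence, on leaving $I_j$,
\[
|y|\le\eta\,e^{\tau_j-T_j}<\delta_{j+1}.
\]
The function $P_j$ does not depend on $y$, and $\Gamma_{j+1}=0$ for $|y|\le\delta_{j+1}$. So $|y|$ is nonincreasing for as long as $w$ has not passed through $I_{j+1}$. On $I_{j+1}$ we therefore have $\dot w=-W'(w)$, and $w$ cannot cross the equilibrium $w_{j+1}$. This contradiction proves the claim.

In all cases, there is $\bar w>0$ such that the trajectory eventually avoids $\{0<w<\bar w\}$. Multiply $W+\sum_jP_j$ in~\eqref{eq:example} by $\sigma(2w/\bar w-1)$. This leaves the gradient unchanged outside $\{0<w<\bar w\}$. The resulting function is smooth and definable, since only finitely many terms of the two series are nonconstant on $\{w\ge\bar w/2\}$. Now apply~(K).
\end{proof}

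\subsection{Infeasible trajectories}
\begin{prop}\label{prop:infeasible}
Let $0<\lambda\le\lambda_0$, and let $k\ge3$ be odd. Consider a solution of~\eqref{eq:G}, with $G$ as in~\eqref{eq:example}, whose initial point satisfies
\begin{equation}\label{eq:initial}
\max J_k<w<\min J_{k-1},\qquad|x|<\frac14,\qquad\frac1k<s<\frac{\lambda\eta}4,\qquad s<y<\frac\eta4.
\end{equation}
Then $(x,y)$ stays in $B$, $w\to0$, and
\[
\liminf_{t\to\infty}x(t)\le-\tfrac18,\qquad\limsup_{t\to\infty}x(t)\ge\tfrac18.
\]
The same holds if $(y,s)$ is replaced by $(-y,-s)$ in~\eqref{eq:initial}.
\end{prop}
\begin{proof}
The last assertion follows from the symmetry of~\eqref{eq:system}. For the others, we study the auxiliary system obtained from~\eqref{eq:system} by replacing every $\Gamma_j$ by $1$. We then show that its solution also solves~\eqref{eq:system}.

In the auxiliary system, $\dot y=\beta(s-ay)$. At $y=s$ we have $\dot y\ge0>\dot s$, so $y\ge s>0$ for all time. It follows that $\dot y\le2s$. Moreover, $\dot x$ does not point outward at $x=\pm1/4$. Thus
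\begin{equation}\label{eq:confined}
|x|\le\tfrac14,\qquad s\le y\le y(0)+s(0)/\lambda<\eta/2.
\end{equation}
By~\eqref{eq:clock}, $w$ decreases to $0$ and crosses each $I_j$, $j\ge k$, in time $T_j>\tau_j$. Since $\int_0^\infty s\,\mathrm dt\le1$, Lemma~\ref{lem:transport} applies. On leaving $I_j$, we have $x\ge1/8$ for odd $j$ and $x\le-1/8$ for even $j$.

Fix an odd $j\ge k$, and let $t^*$ be the time $\tau_{j+1}$ after $w$ enters $I_{j+1}$. By~\eqref{eq:clock}, $t^*\le D_j+T_j$. For $t\le t^*$, the bounds~\eqref{eq:confined} and~\eqref{eq:threshold}, together with $s(0)>1/j$, give
\[
y(t)\ge s(t)\ge s(0)\,e^{-2\lambda_0(D_j+T_j)}>2\delta_{j+1}.
\]
At time $t^*$ we have $x\le-1/8$. This persists while $w\in J_{j+1}$, because there $\dot x\le0$ at $x=-1/8$. During this period $a(x)=0$, so $y$ increases. Therefore $y>2\delta_{j+1}$ whenever $w\in J_{j+1}$.

Together with~\eqref{eq:confined}, this shows that $\Gamma_{j+1}=1$ and $\nabla\Gamma_{j+1}=0$ along the solution whenever $w\in J_{j+1}$. Hence the auxiliary solution solves~\eqref{eq:system}, and uniqueness completes the proof.
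\end{proof}

\begin{thm}[Loss of convergence]\label{thm:main}
Let $\dim\mathrm{St}(p,n)\ge3$ and $0<\lambda_0<L/2$. There is $f\in C^\infty(\Rnp)$, with an $L$-smooth restriction to $\mathrm{St}(p,n)$, such that:
\begin{enumerate}
\item[(i)] every trajectory of the Riemannian flow has finite length, and hence converges;
\item[(ii)] for each $\lambda\in(0,\lambda_0]$, the landing flow has no limit from any point of an open subset of $\Rnp_*$ whose closure meets $\mathrm{St}(p,n)$. The $\omega$-limit set of each such trajectory is a nontrivial continuum of global minimizers of~\eqref{eq:problem}.
\end{enumerate}
Moreover, fix $\lambda\in(0,\lambda_0]$, $\epsilon>0$, and a distribution of initial points with a density. Then $f$ can be changed outside a neighborhood of $\mathrm{St}(p,n)$, remaining $C^\infty$, so that the landing flow has no limit with probability at least $1-\epsilon$.
\end{thm}
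\begin{proof}
Define $f$ by~\eqref{eq:lift} and~\eqref{eq:example} with $R=1$. Part~(i) is Proposition~\ref{prop:feasible}.

For~(ii), take the union over $k$ of the open sets defined by~\eqref{eq:initial} and $\|S\|_{\mathrm F}<1$. It contains points with $S$ arbitrarily small, and by Proposition~\ref{prop:infeasible} no trajectory starting in it converges. The $\omega$-limit set of such a trajectory is compact and connected, and it consists of critical points (see \citealp{GVAA22}, or~\eqref{eq:energy} below). At these points $w=0$ and $(x,y)\in B$, so $a(x)y=\partial_yF_0=0$. Thus $F_0=a(x)y^2/2=0$, which is the minimum of $F_0$.

For the last assertion, take a small $s_1<\lambda\eta/4$ and an odd $k>1/s_1$. Let $U_+$ be the set of $Q$ such that $(Q,s_1)$ satisfies~\eqref{eq:initial}, and define $U_-$ likewise with $-y$ in place of $y$. By Lemma~\ref{lem:angles}, both sets meet every component of $\M$, so Lemma~\ref{lem:funnel} applies.
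\end{proof}

\begin{rem}
The same proof works in $\R^3$ with $\alpha=\beta=1$. It gives a compactly supported $\Phi\in C^\infty(\R^3)$, a vector $b$ and a rate $\gamma>0$ such that all solutions of $\dot z=-\nabla\Phi(z)$ converge, while $\dot z=-\nabla\Phi(z)+e^{-\gamma t}b$ has bounded nonconvergent solutions from an open set of initial points.
\end{rem}

\subsection{Sharpness}
The following lemma is the classical asymptotic phase argument; see \citet{HPS77} and \citet{BH96}.

\begin{lem}\label{lem:phase}
Let $Q$ solve~\eqref{eq:forced}, and let $0\le\ell<2\lambda$ and $0<r\le\infty$. Suppose that $\grad F_0$ is $\ell$-Lipschitz on the ball of radius $r$ around each $Q(t)$, and that $\varrho(0)<(2\lambda-\ell)r$. Then some trajectory $Z$ of the Riemannian flow satisfies $\dist(Q(t),Z(t))\le\varrho(t)/(2\lambda-\ell)$ for all $t\ge0$.
\end{lem}
\begin{proof}
Let $Z_T$ be the Riemannian trajectory with $Z_T(T)=Q(T)$, and put $d:=\dist(Q,Z_T)$. While $d<r$, the first variation formula gives $|\dot d|\le\ell d+\varrho$ almost everywhere. Integrating backward from $T$, we obtain
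\[
d(t)\le\int_t^Te^{\ell(t'-t)}\varrho(t')\,\mathrm dt'\le\frac{\varrho(t)}{2\lambda-\ell}<r
\]
on all of $[0,T]$. Let $T\to\infty$ along a sequence for which $Z_T(0)$ converges.
\end{proof}

In the next proposition, part~(b) follows the method of \citet{HT01}. Part~(c) uses the idea that a one-dimensional kernel forces convergence \citep{HR92}.

\begin{prop}\label{prop:sharp}
Suppose that all trajectories of the Riemannian flow converge. Then all landing trajectories in $\Rnp_*$ converge in each of the following cases:
\begin{enumerate}
\item[(a)] $F_0$ is $L$-smooth and $\lambda>L/2$;
\item[(b)] $F_0$ is real analytic and $\lambda>0$;
\item[(c)] $F_0\in C^2$, $\dim\M\le2$ and $\lambda>0$.
\end{enumerate}
\end{prop}
\begin{proof}
Since $S\to0$, it suffices to show that $Q$ converges. Case~(a) follows from Lemma~\ref{lem:phase} with $\ell=L$ and $r=\infty$.

For the other cases, put $g:=|\grad F_0(Q)|$ and $E:=F_0(Q)+\varrho^2/(4\lambda)$. By~\eqref{eq:forced},
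\begin{equation}\label{eq:energy}
\dot E\le-g^2+g\varrho-\varrho^2\le-(g+\varrho)^2/4.
\end{equation}
Thus $g$ is square integrable. It is also Lipschitz in $t$, so $g\to0$, and the $\omega$-limit set $\Omega$ of $Q$ consists of critical points.

Suppose that, near some $Q^*\in\Omega$,
\begin{equation}\label{eq:loj}
|F_0-F_0(Q^*)|^\nu\le C|\grad F_0|\quad\text{for some }\nu\in[1/2,1).
\end{equation}
Normalize $F_0(Q^*)=0$, so that $E$ decreases to $0$. If $E$ reaches $0$, then $Q$ is eventually constant. Otherwise, $E^\nu\le C'(g+\varrho)$ while $Q$ is near $Q^*$, and~\eqref{eq:energy} gives
\[
-\tfrac{\mathrm d}{\mathrm dt}E^{1-\nu}\ge c'(g+\varrho)\ge c'|\dot Q|.
\]
Starting from a late time at which $Q$ is close to $Q^*$, the trajectory is therefore too short to leave the neighborhood. It has finite length and converges. Analytic functions satisfy~\eqref{eq:loj} by \L ojasiewicz's inequality, which proves~(b).

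For~(c), suppose that $\Omega$ is not a single point. If $\Hess F_0=0$ on $\Omega$, then Lemma~\ref{lem:phase} applies to a tail of $Q$ with $\ell=\lambda$ and a small $r$, and $Q$ converges. This is a contradiction.

Otherwise, $\Hess F_0\neq0$ at some point of $\Omega$. This point is not an isolated critical point, so $\dim\M=2$ and the Hessian has rank one. Choose local coordinates with $\partial_1^2F_0\ne0$. The nearby critical points lie on the $C^1$ curve $\gamma:=\{\partial_1F_0=0\}$, and locally $|\grad F_0|\ge c'\dist(\cdot,\gamma)$. A nontrivial continuum contains a nontrivial subcontinuum in every neighborhood of each of its points, so $\Omega$ contains an arc of $\gamma$. Near an interior point $Q^*$ of this arc of critical points, $|F_0-F_0(Q^*)|\le C\dist(\cdot,\gamma)^2$. Hence~\eqref{eq:loj} holds with $\nu=1/2$, and $Q$ converges. This is again a contradiction.
\end{proof}

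\subsection{Location of the limit}
One might also hope to replace the critical set by the set of local minimizers for almost every initial point. When $\nabla f$ is only locally Lipschitz, this fails for every $\lambda>0$. For instance, in the next proposition $F_0$ may be the restriction of a linear function and $X^*$ its global maximizer.

\begin{prop}\label{prop:maximizer}
Let $p<n$, let $F_0$ be $L$-smooth on $\M$, and let $X^*$ be any critical point of $F_0$. Fix $\lambda,\epsilon>0$ and a distribution of initial points with a density. Then $F_0$ has an extension $f$ with locally Lipschitz gradient whose landing flow converges to $X^*$ with probability at least $1-\epsilon$.
\end{prop}
\begin{proof}
Let $d:=\dist(Q,X^*)$, and let $2r>0$ be smaller than the injectivity radius. Put $G(Q,0):=F_0(Q)$ and
\[
G(Q,s):=F_0(Q)+\tfrac12(L+3\lambda)\,d^2\,\chi(d/s)\,\chi(d/r)\qquad(s\ne0).
\]
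In normal coordinates $\xi$ at $X^*$, the function $|\xi|^2\chi(|\xi|/s)$, extended by zero to $s=0$, is smooth away from $(\xi,s)=0$ and homogeneous of degree two. So $G$ has a locally Lipschitz gradient. For $0<d\le|s|\le r$, we have $\dot d\le Ld-(L+3\lambda)d=-3\lambda d$. The set $\{d\le|s|\le r\}$ is thus forward invariant, and $d\to0$ in it. Apply Lemma~\ref{lem:funnel} with $s_1\le r$ and $U_\pm:=\{d<s_1\}$.
\end{proof}

\section{Stability of the equilibria}\label{sec:stability}
\citet{GVAA22} pass from asymptotic stability on $\M$ to asymptotic stability in $\Rnp$ by a theorem of \citet{IKO96}. A nonisolated equilibrium is never asymptotically stable, so for such points the question is whether stability alone carries over. We first record two sufficient conditions. The second is an instance of the reduction principle of \citet{Pli64}.

\begin{prop}\label{prop:stable}
Let $X^*$ be a stable equilibrium of the Riemannian flow. It is stable for the landing flow if (a) $F_0$ is $L$-smooth and $\lambda>L/2$, or (b) $F_0\in C^2$ and $\lambda>0$.
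\end{prop}
\begin{proof}
In case~(a), Lemma~\ref{lem:phase} gives a Riemannian trajectory that stays within $O(\|S(0)\|_{\mathrm F})$ of $Q$. If $X(0)$ is close to $X^*$, that trajectory starts close to $X^*$ and hence remains close.

In case~(b), use normal coordinates $\xi$ at $X^*$. Then~\eqref{eq:forced} reads $\dot\xi=-A\xi+N(\xi)+e(t)$, where $A$ is symmetric, $N$ is $C^1$ with $N(0)=0$ and $\mathrm DN(0)=0$, and $|e|\le C\varrho$. Choose $\mu\in(0,2\lambda)$ that is not an eigenvalue of $A$, and consider measurable curves with finite norm $\|d\|_\mu:=\sup_{t\ge0}e^{\mu t}|d(t)|$. On this space, $d\mapsto\dot d+Ad$ has a bounded right inverse $\mathcal K$. It is given by variation of constants, from $0$ for the eigenvalues above $\mu$ and from $+\infty$ for those below $\mu$.

Compose $N$ with the projection onto a small ball, so that its global Lipschitz constant is at most $1/(2\|\mathcal K\|)$. If $\xi$ leaves this ball, continue it by the modified equation with $e=0$. The contraction
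\[
d\mapsto\mathcal K\bigl(N(\xi+d)-N(\xi)-e\bigr)
\]
has a fixed point with $\|d\|_\mu\le2\|\mathcal K\|\,\|e\|_\mu=O(\|S(0)\|_{\mathrm F})$, and $\xi+d$ solves the unforced equation. If $X(0)$ is close to $X^*$, then $\xi+d$ starts close to $0$ and, by stability, remains close. So does $\xi$, which in particular never leaves the ball.
\end{proof}

If both conditions are dropped, stability can be lost. The example uses the mechanism of \S\ref{sec:construction}, with the clock now traveling a fixed distance inside each of a sequence of thin strips.

\begin{thm}[Loss of stability]\label{thm:unstable}
Let $p=1$, $n\ge3$ and $0<\lambda<L/2$. There is $f$ with a locally Lipschitz gradient and an $L$-smooth restriction to $\mathrm{St}(1,n)$ such that some global minimizer $X^*$ of~\eqref{eq:problem} is stable for the Riemannian flow and unstable for the landing flow.
\end{thm}
\begin{proof}
As before, assume that $2\lambda<1<L$, and fix $\theta\in(0,1/8]$ with $\cos^{-2}(2\theta)<L$. We use the angles defined by $q_1=\sin w$ and $q_2=\cos w\sin y$. If $G$ depends only on $(w,y,s)$, then $\dot w=-\partial_wG$ and $\dot y=-\beta\,\partial_yG$, and the direction of $(q_3,\dots,q_n)$ is constant. Let $X^*$ be a point with $w=y=0$.

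\emph{(i) One strip.} Fix an integer $m\ge10$. All objects defined in this step depend on $m$. Put $z:=y-2^{-m}$, $r:=2^{-m-3}$ and
\[
W(w):=c\Bigl(1+w-\frac{\theta}{2\pi m}\sin\frac{2\pi mw}{\theta}\Bigr).
\]
Then $W'\ge0$, with zeros exactly at the multiples of $\theta/m$. For $1\le j<m$, let $w_j:=-j\theta/m$, and define $I_j,J_j,\phi_j$ as before with $r_j:=\theta/(8m)$. Put $b:=\sum_{j\text{ odd}}\phi_j$, take $h$ from~\eqref{eq:h} with $\sqrt\eta\le r$, and set
\[
E_m:=\chi(w/\theta)\chi(z/r)\Bigl[W(w)+b(w)h(z)+\sum_{j=1}^{m-1}v_j\phi_j(w)(1+w)\Gamma_j(z)\Bigr]\ge0.
\]
Here $\Gamma_j:=1$ for odd $j$, and $\Gamma_j:=\chi(2z/\eta)(1-\chi(z/\delta_j))$ for even $j$.

In view of~\eqref{eq:hbounds}, we can choose first $c$, then $\eta$, and then $u>0$ so small that the following hold whenever $v_j(1+\|\Gamma_j\|_{C^2})\le u$ for all $j$:
\begin{itemize}
\item $\|\Hess E_m\|\le L$ and $\|E_m\|_{C^1}\le2^{-m}$;
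\item outside $\bigcup_jI_j$, the $w$-derivative of the bracket is at least $W'/2$, and this remains true if all the $\Gamma_j$ are replaced by $1$.
\end{itemize}
On $I_j$, that derivative equals $W'+v_j\Gamma_j$.

Define $T_j$ as before, and put $s_0:=\lambda\eta/4$. Let $D$ be the integral of $2/W'$ over $[-\theta+\frac\theta{2m},-\frac\theta{2m}]\setminus\bigcup_jI_j$. Choose $v_1,v_2,\dots$ in order, subject to the bound above. For odd $j$, take $v_j$ so small that $\delta_{j+1}:=e^{-T_j}$ satisfies
\begin{equation}\label{eq:threshold2}
2\delta_{j+1}<s_0\exp\bigl(-2\lambda(D+T_1+\dots+T_j)\bigr).
\end{equation}
This is possible because $2\lambda<1$.

\emph{(ii) The objective.} The function $E_m$ is supported in the strip $|y-2^{-m}|\le2^{-m-2}$, and these strips are disjoint. Thus $F_0:=\sum_{m\ge10}E_m$ is a $C^1$ limit of $L$-smooth functions and is $L$-smooth. It is nonnegative and vanishes at $X^*$. Define $f$ by~\eqref{eq:lift} with $R=1$ and
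\[
G:=F_0-s\,\chi(w/\theta)\chi(2y)\,y.
\]

\emph{(iii) Stability on the manifold.} Points outside the interiors of the strips are equilibria. Consider a Riemannian trajectory that starts in strip $m$ with $|w(0)|<\theta/2$. It stays in that strip, and $w$ is nonincreasing while $|w|\le\theta$. Let $j\ge3$ be the smallest odd index with $w_{j-1}<w(0)$. Since $m\ge10$, we have $j+1<m$.

We claim that $w$ does not cross $w_{j+1}$. If $w$ crosses $w_{j-1}$, then $|z|\le\eta$ at the last time when $w=w_{j-1}$, exactly as in the proof of Proposition~\ref{prop:feasible}. This bound persists, since $\dot z=-\beta b(w)z$ at $z=\pm\eta$. The crossing of $I_j$ takes time $T_j$, during which $\dot z=-\beta z$. Afterwards $|z|<\delta_{j+1}$, and $|z|$ does not increase. Hence $\dot w=-W'(w)$ on $I_{j+1}$, which proves the claim. Therefore, for all $t\ge0$,
\[
\min\{w(0),0\}-4\theta/m\le w(t)\le w(0),\qquad|y(t)|\le2^{1-m}.
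\]
A small neighborhood of $X^*$ meets only strips with large $m$, so $X^*$ is stable for the Riemannian flow.

\emph{(iv) Instability for the landing flow.} Start in strip $m$ at $w=-\theta/(2m)$ and $z=s=s_0$, with $(q_3,\dots,q_n)$ in the same direction as for $X^*$. These initial points tend to $X^*$ as $m\to\infty$. First replace every $\Gamma_j$ by $1$. Then $\dot z=\beta(s-b(w)z)$, and as in~\eqref{eq:confined},
\[
s\le z\le s_0+s_0/\lambda<\eta/2.
\]
The clock reaches $-\theta+\theta/(2m)$ in finite time. For odd $j$, it leaves $J_j$ by time $D+T_1+\dots+T_j$, and at that moment $z\ge s>2\delta_{j+1}$ by~\eqref{eq:threshold2}. If $j+1<m$, then $b(w)=0$ and $z$ increases from that moment until $w$ has passed through $J_{j+1}$. So $\Gamma_{j+1}=1$ near the solution whenever $w\in J_{j+1}$. The solution therefore also solves the true system, and it reaches $w\le-\theta/2$. Hence $X^*$ is unstable.
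\end{proof}

\section{Conclusion}\label{sec:conclusion}
Convergence to the critical set holds for every $\lambda>0$, but pointwise convergence and stability need not carry over from the Riemannian flow. For objectives with an $L$-smooth restriction, both carry over when $\lambda>L/2$. When $\lambda<L/2$, convergence can be lost for $C^\infty$ objectives in dimension at least three. In the same range, stability can be lost on spheres of dimension at least two if the gradient is only locally Lipschitz. We have not settled the endpoint $\lambda=L/2$, and we have not treated discretizations of the flow.

\begin{thebibliography}{99}

\bibitem[Ablin and Peyr\'e(2022)]{AP22}
Ablin, P. and Peyr\'e, G. (2022). Fast and accurate optimization on the orthogonal manifold without retraction. \emph{Proceedings of AISTATS}, PMLR 151, 5636--5657.

\bibitem[Ablin et~al.(2024)]{AVGA24}
Ablin, P., Vary, S., Gao, B., and Absil, P.-A. (2024). Infeasible deterministic, stochastic, and variance-reduction algorithms for optimization under orthogonality constraints. \emph{Journal of Machine Learning Research}, 25(389), 1--38.

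\bibitem[Absil and Kurdyka(2006)]{AK06}
Absil, P.-A. and Kurdyka, K. (2006). On the stable equilibrium points of gradient systems. \emph{Systems \& Control Letters}, 55(7), 573--577.

\bibitem[Absil et~al.(2005)]{AMA05}
Absil, P.-A., Mahony, R., and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM Journal on Optimization}, 16(2), 531--547.

\bibitem[Allibhoy and Cort\'es(2024)]{AC24}
Allibhoy, A. and Cort\'es, J. (2024). Control-barrier-function-based design of gradient flows for constrained nonlinear programming. \emph{IEEE Transactions on Automatic Control}, 69(6). arXiv:2204.01930.

\bibitem[Bena\"{\i}m and Hirsch(1996)]{BH96}
Bena\"{\i}m, M. and Hirsch, M.W. (1996). Asymptotic pseudotrajectories and chain recurrent flows, with applications. \emph{Journal of Dynamics and Differential Equations}, 8, 141--176.

\bibitem[Edelman et~al.(1998)]{EAS98}
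Edelman, A., Arias, T.A., and Smith, S.T. (1998). The geometry of algorithms with orthogonality constraints. \emph{SIAM Journal on Matrix Analysis and Applications}, 20(2), 303--353.

\bibitem[F\"oldes and Pol\'a\v{c}ik(2011)]{FP11}
F\"oldes, J. and Pol\'a\v{c}ik, P. (2011). Convergence to a steady state for asymptotically autonomous semilinear heat equations on $\R^N$. \emph{Journal of Differential Equations}, 251, 1903--1922.

\bibitem[Gao et~al.(2019)]{GLY19}
Gao, B., Liu, X., and Yuan, Y.-X. (2019). Parallelizable algorithms for optimization problems with orthogonality constraints. \emph{SIAM Journal on Scientific Computing}, 41(3), A1949--A1983.

\bibitem[Gao et~al.(2022)]{GVAA22}
Gao, B., Vary, S., Ablin, P., and Absil, P.-A. (2022). Optimization flows landing on the Stiefel manifold. \emph{IFAC-PapersOnLine}, 55(30), 25--30. arXiv:2202.09058.

\bibitem[Goyens and Feppon(2026)]{GF26}
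Goyens, F. and Feppon, F. (2026). The Riemannian landing method: from projected gradient flows to SQP. arXiv:2603.24309.

\bibitem[Hale and Raugel(1992)]{HR92}
Hale, J.K. and Raugel, G. (1992). Convergence in gradient-like systems with applications to PDE. \emph{Zeitschrift f\"ur angewandte Mathematik und Physik}, 43, 63--124.

\bibitem[Hirsch et~al.(1977)]{HPS77}
Hirsch, M.W., Pugh, C.C., and Shub, M. (1977). \emph{Invariant Manifolds}. Lecture Notes in Mathematics 583. Springer.

\bibitem[Huang and Tak\'a\v{c}(2001)]{HT01}
Huang, S.-Z. and Tak\'a\v{c}, P. (2001). Convergence in gradient-like systems which are asymptotically autonomous and analytic. \emph{Nonlinear Analysis}, 46, 675--698.

\bibitem[Iggidr et~al.(1996)]{IKO96}
Iggidr, A., Kalitine, B., and Outbib, R. (1996). Semidefinite Lyapunov functions: stability and stabilization. \emph{Mathematics of Control, Signals and Systems}, 9(2), 95--106.

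\bibitem[Kurdyka(1998)]{Kur98}
Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. \emph{Annales de l'Institut Fourier}, 48(3), 769--783.

\bibitem[Morse(1960)]{Mor60}
Morse, M. (1960). The existence of polar non-degenerate functions on differentiable manifolds. \emph{Annals of Mathematics}, 71, 352--383.

\bibitem[Palis and de~Melo(1982)]{PdM82}
Palis, J. and de~Melo, W. (1982). \emph{Geometric Theory of Dynamical Systems}. Springer.

\bibitem[Pliss(1964)]{Pli64}
Pliss, V.A. (1964). A reduction principle in the theory of stability of motion. \emph{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya}, 28, 1297--1324.

\bibitem[Schechtman et~al.(2023)]{STMM23}
Schechtman, S., Tiapkin, D., Muehlebach, M., and Moulines, E. (2023). Orthogonal directions constrained gradient method: from non-linear equality constraints to Stiefel manifold. arXiv:2303.09261.

\bibitem[Sun et~al.(2024)]{SCGS24}
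Sun, Y., Chen, S., Garcia, A., and Shahrampour, S. (2024). Local linear convergence of infeasible optimization with orthogonal constraints. arXiv:2412.05689.

\bibitem[Thieme(1992)]{Thi92}
Thieme, H.R. (1992). Convergence results and a Poincar\'e--Bendixson trichotomy for asymptotically autonomous differential equations. \emph{Journal of Mathematical Biology}, 30, 755--763.

\bibitem[van~den Dries and Miller(1994)]{vdDM94}
van~den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. \emph{Israel Journal of Mathematics}, 85, 19--56.

\end{thebibliography}
\end{document}
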